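# A short proof that thresholding is optimal in lazy second price auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a bidder in a lazy second price auction whose seller chooses the reserve price from the bid distribution. Nedelec, El Karoui and Perchet (2019) showed that thresholding the virtual value is a locally optimal way to extend a strategy below its reserve value, and a globally optimal one against uniform competition. We give a short proof of their theorem, using only integration by parts and the monotonicity of the competition's distribution function. The same argument gives global optimality against every competition.

## 1. Introduction

A seller who meets the same buyers many times can fit her reserve prices to their past bids. A buyer may then gain by overbidding at low values, so that the seller no longer wants to exclude him. The thresholded strategy does this by making the seller indifferent between all low reserves.

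Theorem 1 of Nedelec, El Karoui and Perchet (2019), cited below as NEP, addresses whether another way of bidding at low values can do better. Its proof is a variational analysis. Our objective is to replace that analysis by a direct comparison.

### 1.1 Framework

One bidder is strategic. He commits to a map $\beta$ from values to bids, and his competitors' bids are independent of his. In a lazy second price auction, the highest bidder wins if he clears his personal reserve, and pays the larger of that reserve and the second highest bid. The seller chooses the reserve that maximizes his expected payment, and takes the lowest one in case of a tie. The bidder is truthful above a given value $r$, and the problem is to choose $\beta$ on $[0,r]$.

### 1.2 Contributions

We prove one inequality (Theorem 1), valid without any constraint on the seller's revenue. It says that a strategy can exceed thresholding in the value it wins by at most the extra revenue it makes available to the seller. All three claims of the theorem of NEP follow at once.

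The original proof expresses strategies in terms of a slack function by solving differential equations. It then treats uniform competition through an explicit formula, and general competition through a separate first order expansion. Our proof needs no such parametrization, expansion or case distinction. It never differentiates the competition's distribution function or divides by it. For this reason the conclusion is global, and the hypotheses on the competition disappear.

### 1.3 Related work

The expression of payments through virtual values is due to Myerson (1981). Tang and Zeng (2016) study buyers who commit to a fake distribution against monopoly reserves. They show that, among regular reports, it suffices to consider those that are truthful at the top and equal-revenue below a cutoff (their Theorem 6.6). They obtain a different form when irregular reports are allowed (their Theorem 6.4). Thresholding of the virtual value was developed by Nedelec et al. (2018). Best responses within regular or quasi-regular classes also appear in Calauzènes et al. (2019) and in Nedelec et al. (2022, Section 4.3.4). In bilateral trade, Condorelli and Szentes (2020) show that a buyer who can choose his value distribution picks an equal-revenue one.

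These results concern a seller who posts a monopoly price. The constraints in NEP involve the seller's expected revenue, which is weighted by the competition, and they allow irregular bid distributions. Section 4 shows that the difference matters. We know of no proof of the theorem of NEP other than the original.

Our tools are classical. The first step uses the convexity inequality behind the truthfulness of the second price auction (Vickrey, 1961; Myerson, 1981). The second is a first-crossing argument, as in comparison theorems for differential inequalities. The third is the integration by parts known as Hardy's lemma. It uses the monotonicity of $x(1-F(x))$, which also drives the last step of the proof in NEP. What we add is the comparison function $A$ of Section 3, and the observation that it only has to be bounded where the strategy bids at least as much as thresholding.

## 2. The bidder's optimization problem

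### 2.1 Notations and setting

Fix $r>0$. Let $F$ be the cdf of the bidder's value, and write $q=1-F$ and $f=F'$. We assume throughout that $F$ is differentiable on $[0,r]$, that $q(r)>0$, and that the virtual value $\psi_F(x)=x-q(x)/f(x)$ is non-positive there, that is,

$$
xf(x)\le q(x)\qquad\text{on }[0,r]. \tag{1}
$$

The cdf $G$ of the highest competing bid is arbitrary.

Under a strategy $\beta$, the virtual value $h_\beta$ of the bid satisfies $h_\beta f=\beta f-\beta' q$. Following NEP, we set

$$
\mathfrak g_t(\beta)=\int_t^r(\beta f-\beta' q)\,G(\beta)\,dx,\qquad
V(\beta)=\int_0^r x\,G(\beta)\,f\,dx,\qquad
U(\beta)=V(\beta)-\mathfrak g_0(\beta).
$$

Here $\mathfrak g_t(\beta)$ is what the seller gains by lowering the reserve value (the lowest value whose bid she accepts) from $r$ to $t$. The quantity $V(\beta)$ is the expected value won on $[0,r]$. Up to a constant that does not depend on $\beta$, $U(\beta)$ is the bidder's utility when the reserve value is $0$.

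We call $\beta:[0,r]\to\mathbb R$ *admissible* if $\beta(r)=r$ and at least one of the following holds:

- $\beta$ is non-decreasing, with $\beta'$ understood almost everywhere;
- $\beta$ is differentiable, and the integrand defining $\mathfrak g_0(\beta)$ is integrable.

The integrability condition only asks that $\mathfrak g_t(\beta)$ be defined. In both cases $\mathfrak g_t(\beta)$ is continuous in $t$.

### 2.2 Continuation strategies and thresholding

An admissible $\beta$ is a *continuation strategy* if

$$
\mathfrak g_t(\beta)\le 0\ \text{ for all }t\in[0,r],\qquad \mathfrak g_0(\beta)=0. \tag{2}
$$

The *thresholded strategy* is

$$
\beta^*(x)=\frac{r\,q(r)}{q(x)}.
$$

It is positive, non-decreasing and differentiable, and $q\,(\beta^*)'=\beta^*f$. Hence $\mathfrak g_t(\beta^*)=0$ for all $t$, and $\beta^*$ is a continuation strategy.

The result to be proved is the following.

**Theorem A (NEP, Theorem 1).** *Assume in addition that $G$ is differentiable on $[0,r]$, and consider increasing continuation strategies.*

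1. *If $G(\beta^*)>0$ on $[0,r]$, then $\beta^*$ is a local maximizer of $U$ among the differentiable ones.*
2. *It is also a local maximizer among those for which $t\mapsto\mathfrak g_t(\beta)$ is differentiable.*
3. *If $r<1$ and $G$ is the uniform distribution on $[0,1]$, then $\beta^*$ is a global maximizer among differentiable strategies bounded by $1$.*

### 2.3 An integration by parts

Let $\Gamma(b)=\int_0^bG(y)\,dy$. Since $G$ is non-negative and non-decreasing, $\Gamma$ is non-decreasing, and

$$
\Gamma(b)-\Gamma(a)\le(b-a)\,G(b)\qquad\text{for all real }a,b,\text{ in either order.} \tag{3}
$$

**Lemma 1.** *For every admissible $\beta$ and every $t\in[0,r]$,*

$$
\int_t^r\big(q\beta'G(\beta)-f\,\Gamma(\beta)\big)\,dx\le q(r)\Gamma(r)-q(t)\Gamma(\beta(t)),
$$

*with equality if $\beta$ is differentiable.*

The integrand is the derivative of $q\,\Gamma(\beta)$. So if $G$ is continuous and $F$ and $\beta$ are $C^1$, the lemma is just the fundamental theorem of calculus. Appendix A gives the routine verification without these assumptions.

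## 3. Theory: a direct comparison with thresholding

### 3.1 The main inequality

**Theorem 1.** *Let $G$ be any cdf and $\beta$ any admissible strategy. With $M=\max_{0\le t\le r}\mathfrak g_t(\beta)$,*

$$
V(\beta)\le V(\beta^*)+M.
$$

**Sketch of proof.** Imagine a bidder whose value is $\beta^*(x)$ instead of $x$. For him $\beta^*$ is truthful, so deviating to $\beta$ cannot help unless it lowers the reserve price. This bounds the extra value he wins above any point where $\beta\ge\beta^*$. Where $\beta<\beta^*$ he wins no extra value at all. We then return to the true values through the weight $x/\beta^*(x)$, which is non-decreasing.

*Proof.* Define the continuous function

$$
A(t)=\int_t^r\beta^*\,\big(G(\beta)-G(\beta^*)\big)\,f\,dx .
$$

**Step 1: $A(t)\le M$ wherever $\beta(t)\ge\beta^*(t)$.** Apply Lemma 1 to $\beta$, and subtract the equality it gives for $\beta^*$. Using $q\,(\beta^*)'=\beta^*f$, then (3), we get

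$$
\begin{aligned}
q(t)\big[\Gamma(\beta^*(t))-\Gamma(\beta(t))\big]
&\ge\int_t^r\Big(q\beta'G(\beta)-\beta^*fG(\beta^*)-f\,\big[\Gamma(\beta)-\Gamma(\beta^*)\big]\Big)dx\\
&\ge\int_t^r\Big(q\beta'G(\beta)-\beta^*fG(\beta^*)-f\,(\beta-\beta^*)\,G(\beta)\Big)dx\\
&=A(t)-\mathfrak g_t(\beta).
\end{aligned}
$$

If $\beta(t)\ge\beta^*(t)$, the left side is non-positive, so $A(t)\le\mathfrak g_t(\beta)\le M$.

**Step 2: $A(t)\le M$ everywhere.** Given $t$, let $s=\inf\{x\in[t,r]:\beta(x)\ge\beta^*(x)\}$. This set contains $r$. Step 1 and the continuity of $A$ give $A(s)\le M$. On $[t,s)$ we have $\beta<\beta^*$, so the integrand of $A$ is non-positive there. Hence $A(t)\le A(s)\le M$.

**Step 3: back to the true values.** Let

$$
w(x)=\frac{x}{\beta^*(x)}=\frac{x\,q(x)}{r\,q(r)}.
$$

Then $w(0)=0$, $w(r)=1$, and $w'=(q-xf)/(r\,q(r))\ge0$ by (1). Since $A(r)=0$, integration by parts gives

$$
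V(\beta)-V(\beta^*)=-\int_0^r wA'\,dx=\int_0^r w'A\,dx\le M\int_0^r w'\,dx=M.\qquad\blacksquare
$$

### 3.2 Optimality among extensions of a strategy

**Corollary 1.** *For every cdf $G$, the strategy $\beta^*$ maximizes $U$ over all continuation strategies. In particular, Theorem A holds.*

*Proof.* If $\beta$ satisfies (2), then $M=0$ and $U(\beta)=V(\beta)$. Theorem 1 gives $U(\beta)\le V(\beta^*)=U(\beta^*)$.

Each of the three classes in Theorem A consists of admissible continuation strategies. This remains true for the first and third if monotonicity is dropped. Finally, a global maximizer is a local maximizer for any notion of neighborhood. $\blacksquare$

The constraints (2) can themselves be removed. The bidder gains nothing by offering the seller strictly more revenue, or by letting her choose a positive reserve value.

**Corollary 2.** *Let $\beta$ be admissible, and let $s\in[0,r]$ be any maximizer of $t\mapsto\mathfrak g_t(\beta)$. The bidder's utility at reserve value $s$ satisfies*

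$$
\int_s^r x\,G(\beta)\,f\,dx-\mathfrak g_s(\beta)\le U(\beta^*).
$$

*Proof.* The left side is at most $V(\beta)-M$. Apply Theorem 1. $\blacksquare$

## 4. Example: uniform values and uniform competition

Let $F$ and $G$ be uniform on $[0,1]$, and let $r=1/2$. Then

$$
\beta^*(x)=\frac1{4(1-x)},\qquad U(\beta^*)=\frac14\Big(\ln2-\frac12\Big)\approx0.0483 .
$$

The two observations below are not needed for the proof. They explain why the theorem does not follow from the results on monopoly reserves in Section 1.3.

**Continuation strategies need not lie below $\beta^*$.** Let $\beta$ be a $C^1$ continuation strategy with values in $[0,1]$. Then $(q^2\beta^2)'=2q\,\frac{d}{dt}\mathfrak g_t(\beta)$. Integrating by parts and using $\mathfrak g_0(\beta)=\mathfrak g_r(\beta)=0$ gives

$$
\beta(0)^2-\beta^*(0)^2=-2\int_0^{r}\mathfrak g_t(\beta)\,dt .
$$

This is a special case of the explicit formula in NEP. It shows that $\beta$ starts strictly above $\beta^*$ as soon as one constraint in (2) is slack. A pointwise comparison of bids therefore cannot prove the theorem.

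**The seller's rule matters.** Consider $\tilde\beta(x)=\max(x,1/4)$, a strategy of the form in Theorem 6.4 of Tang and Zeng (2016). The lowest monopoly price of its bid distribution is $1/4$, so a seller who posts that price accepts every bid. A direct computation gives

$$
V(\tilde\beta)=\frac{17}{384},\qquad \mathfrak g_0(\tilde\beta)=-\frac1{192},\qquad U(\tilde\beta)=\frac{19}{384}\approx0.0495>U(\beta^*).
$$

Thresholding is thus not optimal against such a seller. This is consistent with Corollary 1. Since $\mathfrak g_0(\tilde\beta)<0$, a seller who maximizes her expected revenue prefers the reserve value $r$ to $0$.

## 5. Conclusion

We proved the optimality theorem of NEP by comparing an arbitrary strategy directly with the thresholded one. The competition enters only through the monotonicity of $G$, and the value distribution essentially through the monotonicity of $x(1-F(x))$ on $[0,r]$. For a fixed $r$, the same extension is therefore best against every competition, and the bidder does not need to estimate $G$ to find it.

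## Appendix A. Proof of Lemma 1 without smoothness

We use two textbook facts about a real function $N$ on $[a,b]$.

- **(F1)** If $N$ is non-decreasing, then it is differentiable almost everywhere, $N'$ is integrable, and $\int_a^bN'\le N(b)-N(a)$ (Royden, 1988, Chapter 5).
- **(F2)** If $N$ is continuous, differentiable outside a countable set, and $N'$ is integrable, then $N$ is absolutely continuous and $\int_a^bN'=N(b)-N(a)$ (Cohn, 2013, Section 6.3).

Together they show that $F$ is absolutely continuous on $[0,r]$, which also justifies the integration by parts in Step 3. They show as well that a non-decreasing differentiable strategy, such as $\beta^*$, meets the integrability condition of Section 2.1.

Let $K=\Gamma\circ\beta$, a bounded function, and let $x$ be a point where $\beta$ is differentiable. The formula $K'(x)=\beta'(x)G(\beta(x))$ holds by the chain rule if $G$ is continuous at $\beta(x)$. It also holds if $\beta'(x)=0$, because $\Gamma$ is $1$-Lipschitz. In the remaining case, $\beta(x)$ is one of the countably many atoms of $G$ and $x$ is an isolated point of its level set, so there are only countably many such $x$. Apart from these points, the integrand of Lemma 1 equals $(qK)'$ wherever $\beta$ is differentiable.

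If $\beta$ is differentiable, (F2) applied to $qK$ on $[t,r]$ gives the lemma with equality.

If $\beta$ is non-decreasing, so is $K$. Let $N(x)=q(x)K(x)+\int_0^xfK$. For $x<y$ we have $\int_x^yfK\ge K(x)\,(q(x)-q(y))$, and therefore

$$
N(y)-N(x)\ge q(y)\,\big(K(y)-K(x)\big)\ge0 .
$$

By (F1), $\int_t^r\big((qK)'+fK\big)\le N(r)-N(t)$. Subtracting $\int_t^rfK$ from both sides gives the lemma. $\blacksquare$
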